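# On the Complexity of Polyhedral Separability in the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enumeration decides in time $N^{O(k\log N)}$ whether a set of vertices of the $d$-cube, given by its truth table of length $N=2^d$, can be separated from the remaining vertices by $k$ hyperplanes. Under the Exponential Time Hypothesis, time $N^{\Omega(k\log N/\log\log N)}$ is necessary for every fixed $k\ge2$. Under the same hypothesis, the truth tables of threshold circuits with two gates cannot be recognized in polynomial time. If the set is given by a CNF formula, the separability problem is $\Sigma_2^p$-complete for every fixed $k\ge 2$.

## 1. Introduction

This paper concerns the following problem about the cube $B^d=\{0,1\}^d$.

**Problem ($k$-Separability in the Cube).** Given disjoint sets $P,Q\subseteq B^d$, decide whether there are $k$ affine functions, none vanishing at a point of $P\cup Q$, such that no point of $P$ has the same vector of signs as a point of $Q$.

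In the *convex* version, all the functions must also be positive on $P$. The least $k$ for which this is possible is denoted by $\iota(P,Q)$. We say that a function *cuts* a point if it is negative there. We call $(P,Q)$ *complete* if $P\cup Q=B^d$. For a complete pair, $\iota(P,Q)$ is the number of linear inequalities needed to define $P$ within the cube, which was studied by Jeroslow [11].

Megiddo [13] proved that separability of integer point sets by two hyperplanes is NP-complete. He also gave an algorithm that tries all $k$-tuples of candidate hyperplanes, each determined by at most $d+1$ input points and some normalizing equations. In the cube there are $2^{O(d^2)}$ candidates, so both versions of our problem can be solved in time $2^{O(kd^2)}$.

One might expect to do much better on complete pairs. The NP-hardness proofs label a few carefully placed points and leave the hyperplanes free elsewhere. A complete pair prescribes the outcome at every vertex, and time $2^{O(d)}$ is now polynomial in the length $N=2^d$ of the input. For $k=1$, linear programming does give a polynomial algorithm.

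We show that for $k\ge2$ enumeration is nearly optimal. We assume the Exponential Time Hypothesis (ETH) in the following equivalent form [10]: for some $\delta>0$, 3-satisfiability with $n$ clauses cannot be decided in time $O(2^{\delta n})$. Then there is an absolute constant $c>0$ such that, for every fixed $k\ge2$, neither version can be solved on complete pairs in time
$$O\big(2^{ckd^2/\log d}\big)=O\big(N^{ck\log N/\log\log N}\big).$$
If incomplete pairs are allowed, the factor $\log d$ can be removed, and the optimal exponent under ETH is $\Theta(kd^2)$.

Blum and Rivest [1] proved NP-completeness for two hyperplanes and incomplete pairs in the cube. Under ETH their reduction gives a bound of $2^{\Omega(d)}$, which is polynomial in $N$. For $n$ points with unrestricted coordinates, ETH is known to exclude time $n^{o(d)}$ for two hyperplanes [4] and time $n^{o(k/\log k)}$ for $k$ lines [2]. We know of no earlier superpolynomial bound for complete truth tables and a fixed $k$.

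The bound for $k=2$ carries over to deciding whether a truth table is computed by a threshold circuit with two gates. Ilango derived from ETH the hardness of minimizing Boolean circuits for partial truth tables [8], and formulas for complete ones [9]. In those results the size bound grows with the input.

The closest work on complete pairs is by Hegedüs and Megiddo [6]. For $k\ge3$, they showed that deciding whether a DNF formula defines a union of $k$ halfspaces is NP-hard, is co-NP-hard, and belongs to $\Sigma_2^p$. We prove that it is $\Sigma_2^p$-complete for every fixed $k\ge2$.

Our starting point is the idea in [13] of forcing two hyperplanes to have nearly opposite coefficients. There a coefficient stores one bit, whereas here it stores $\Theta(d)$ bits. The difficulty is to read these bits without letting the label of any vertex depend on the unknown solution. Section 2 provides the means, Section 3 relates the versions of the problem, and Sections 4 and 5 give the reductions.

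Several tools are standard: aggregating equations into one [3], using points that no single valid inequality cuts together [11, 12], and the doubling argument for approximately additive functions [7]. The use of subexponential reductions to explain quasipolynomial running times appears already in [14]. Logarithms are binary, and constants in $O(\cdot)$ are absolute in all dimension bounds and exponents.

## 2. Separability with Pairs of Hyperplanes

We first introduce an auxiliary problem, in which the points may have a few large coordinates.

**Definition.** A *tube instance* consists of disjoint finite sets $P',Q'\subset B^p\times Z^K$ with $(0,0)\in P'$. A *tube* is a family of $2K$ functions
$$F_a^\tau(u,t)=f_a^\tau(u)-\tau t_a\qquad(a=1,\dots,K,\ \ \tau=\pm1),$$
where each $f_a^\tau$ is affine. The tube *fits* if all these functions are positive on $P'$ and each point of $Q'$ makes one of them negative. It *nearly fits* if all of them exceed $-1$ on $P'$ and each point of $Q'$ makes one of them less than $1$.

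A *presentation* of the instance, with parameters $L$ and $\ell$, is a set $Y\subseteq B^L$ together with an affine map $y\mapsto(u(y),t(y))$ of $Y$ onto $P'\cup Q'$. Here $u(y)$ consists of the first $p$ coordinates of $y$, and $|t_a(y)|\le2^\ell$ on $Y$. A subset of a cube is *flat* if it is the intersection of the cube with an affine subspace.

For bits $\alpha,\beta,\gamma$, we have $\gamma=\alpha\beta$ if and only if
$$\alpha-\gamma,\qquad\beta-\gamma,\qquad1-\alpha-\beta+\gamma \tag{1}$$
are all bits. Thus a product can be imposed by linear equations, using three *slack coordinates* that are affine functions of the others. Consequently, the accepting computations of a circuit of AND and NOT gates form a flat set, in a dimension linear in the size of the circuit. Each defining equation involves at most four coordinates.

**Proposition 1.** *From a presentation of a tube instance one can construct disjoint sets $P,Q\subseteq B^d$, with $d=O(L+\ell+K)$, such that:*

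- (i) *If some tube fits, then $\iota(P,Q)\le2K$.*
- (ii) *If $\iota(P,Q)\le2K$, then some tube nearly fits.*
- (iii) *If $Y$ is flat, then $(P,Q)$ is complete.*

The proof occupies the rest of this section. Put $q=2\ell+12$ and $E=4q$. We use coordinates $y\in B^L$, $\mu\in B$, $u\in B^p$, $s\in B^K$, and a vector $z$ of bits divided into blocks $j=0,\dots,q-1$. Block $j$ has length $2R_j$, where $R_0=K+3$ and $R_j=4$ for $j\ge1$. Let $\nu_j$ be the number of ones in block $j$, minus $R_j$. We call $\nu$ the *count vector* of $z$ and put
$$\operatorname{val}(z)=\sum_j2^j\nu_j .$$

Let $S$ consist of points of two kinds.

1. *Calibration points* have $y\in Y$, $\mu=0$, $u=0$, and arbitrary $s$ and $z$. Such a point belongs to $P$ if and only if $Et_a(y)+\operatorname{val}(z)=0$ for every $a$ with $s_a=1$.
2. *Test points* have $y\in Y$, $\mu=1$, $u=u(y)$, $s=0$, and $z=0$. Such a point belongs to $P$ if and only if $(u(y),t(y))\in P'$.

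Thus $S$ is defined by $y\in Y$, $u=\mu\,u(y)$, $\mu s=0$, and $\mu z=0$. We append the slack coordinates (1) for these products and let $d$ be the total number of coordinates. On $S$, every affine function is an affine function of $(y,\mu,u,s,z)$, so we suppress the slacks.

If $Y$ is flat, then so is $S$, and we put $Q=B^d\setminus P$. Otherwise we put $Q=S\setminus P$. This gives (iii).

To prove (i), take a tube that fits and a large number $\Gamma$. Define
$$h_a^\tau=\tfrac12(1-\mu)+\Gamma(1-\mu-s_a)+E\big(f_a^\tau(u)-(1-\mu)f_a^\tau(0)\big)-\tau\big(Et_a(y)+\operatorname{val}(z)-\mu\operatorname{val}(0)\big).$$
At a calibration point this equals $\frac12+\Gamma(1-s_a)-\tau(Et_a(y)+\operatorname{val}(z))$. At a test point it equals $EF_a^\tau(u(y),t(y))$. So these functions are positive on $P$, and every point of $S\setminus P$ is cut.

If $S$ is flat, a generic combination $\Lambda$ of its defining equations vanishes on $S$ and at no other vertex. Adding $\tau\Gamma'\Lambda$ to $h_a^\tau$, with $\Gamma'$ large, changes nothing on $S$ and causes every other vertex to be cut. This proves (i).

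For (ii), fix $2K$ affine functions that are positive on $P$ and together cut all of $S\setminus P$. Choose $y_0\in Y$ with $t(y_0)=0$. Unit vectors are denoted by $e_a$, $e_j$. Let $C(a,\tau)\subseteq Q$ be the class of calibration points with $y=y_0$, $s=e_a$, and $\nu=\tau e_0$.

**Proposition 2.** *The functions can be numbered as $h_a^\tau$ so that $h_a^\tau$ cuts every point of $C(a,\tau)$.*

*Proof.* Let $x\in C(a,\tau)$ and $x'\in C(a',\tau')$ lie in different classes and differ in block $0$. We claim that $x+x'$ is a sum of two points of $P$, so that no function cuts both.

If $\tau\ne\tau'$, exchanging a suitable bit of block $0$ between $x$ and $x'$ makes both count vectors zero. If $\tau=\tau'$, then $a\ne a'$. The two blocks differ but have equally many ones, so a suitable exchange makes the count vector of $x$ zero. We then give the first point $s=e_a+e_{a'}$ and the second $s=0$. In both cases the resulting points lie in $P$, proving the claim.

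Within a class, block $0$ takes $\binom{2R_0}{R_0+1}>2K$ values. Hence some function cuts two points of the class that differ in block $0$. By the claim, it cuts no point of any other class. The $2K$ classes therefore account for all $2K$ functions, and each point of a class must be cut by the function of that class. □

For $h=h_a^\tau$, let $\bar h(y,s,\nu)$ be the average of $h$ over the calibration points with the given $y$, $s$, and count vector $\nu$. This is an affine function of $(y,s,\nu)$.

**Proposition 3.** *After multiplying the functions by positive constants, we have*
$$\big|\bar h_a^\tau(y,e_a,0)+\tau Et_a(y)\big|<E\qquad\text{for all } y\in Y \text{ and all } a,\tau.$$

*Proof.* Fix $h=h_a^\tau$. Write $-\tau g_j$ for the coefficient of $\nu_j$ in $\bar h$, and put $\eta=\bar h(y_0,e_a,0)$. Positivity on $P$ and Proposition 2 give $0<\eta<g_0$.

For $y=y_0$, the count vectors $\pm2(e_{j+1}-2e_j)$ give points of $P$. Hence $|g_{j+1}-2g_j|<g_0/2$. With $\gamma=g_{q-1}/2^{q-1}$, downward induction on $j$ yields $|g_j-\gamma2^j|<g_0/2$. In particular $\gamma>g_0/2$. Scale $h$ so that $\gamma=1$. Then
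$$|g_j-2^j|<1,\qquad0<\eta<2 .$$
We scale all $2K$ functions in this way.

Next we compare $h$ with its averages. Call $z$ *balanced* if its count vector is zero. The bitwise complement of a balanced $z$ is balanced. For $y=y_0$ and $s=e_a$, the values of $h$ at these two points are positive and have sum $2\eta$, so both lie in $(0,4)$. The difference of two vectors $z$ with equal count vectors is also a difference of two balanced vectors. It follows that at every calibration point, $h$ differs from the corresponding average by less than $4$.

Every integer of absolute value below $2^q$ equals $\operatorname{val}(z)$ for some $z$ with all $|\nu_j|\le1$. Consider a calibration point $x$ with such a $z$, with $s=e_a$, and with a given $y$. Put
$$\rho=q+4,\qquad D=Et_a(y)+\operatorname{val}(z),\qquad\Delta^\tau=\bar h_a^\tau(y,e_a,0)+\tau Et_a(y).$$
The preceding estimates give
$$|h_a^\tau(x)-\Delta^\tau+\tau D|<\rho. \tag{2}$$
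Since $E2^\ell+2\rho<2^q$, we may choose $z$ to make $D$ equal to $0$ or $\pm2\rho$. The choice $D=0$ gives a point of $P$, so $\Delta^\tau>-\rho$ for both signs.

Now choose $D=2\tau\rho$, so that $x\in Q$. By (2), $h_a^{-\tau}(x)>0$. We show that $h'=h_{a'}^{\tau'}$ is also positive at $x$ when $a'\ne a$. We have $\bar h'(y_0,e_a+e_{a'},0)>0$ and $\bar h'(y_0,e_{a'},0)<2$, so the coefficient of $s_a$ in $h'$ exceeds $-2$. All calibration points with $s=0$ are in $P$. Thus $\bar h'(y,0,\nu+\tau'e_3)>0$, which gives $\bar h'(y,0,\nu)>7$. Hence $h'(x)>7-2-4>0$.

Therefore $h_a^\tau$ cuts $x$, and (2) gives $\Delta^\tau<3\rho\le E$. □

The test point of $y$ and the averaged calibration point $(y,e_a,0)$ have the same $y$-coordinates. Their difference is an affine function of $u(y)$ alone. So there is an affine function $f_a^\tau$ such that, for every $y\in Y$, the value of $h_a^\tau$ at the test point is
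$$\bar h_a^\tau(y,e_a,0)+Ef_a^\tau(u(y)).$$
By Proposition 3, this differs from $EF_a^\tau(u(y),t(y))$ by less than $E$. The resulting tube nearly fits, and Proposition 1 follows.

## 3. Separability with an Arbitrary Formula

A separation by $k$ hyperplanes may use any Boolean formula of their signs. Here we force this formula to be a conjunction. We first remove the restriction to an even number of hyperplanes.

**Proposition 4.** *From a pair $(P,Q)$ in $B^d$ one can construct a pair in $B^{d+2}$ whose value of $\iota$ is larger by exactly one. The construction preserves completeness.*

*Proof.* Add coordinates $\xi=(\xi_1,\xi_2)$. Put the original pair at $\xi=(1,0)$. Put all points with $\xi=(0,1)$ in the new $Q$, and all points with $\xi_1=\xi_2$ in the new $P$.

For the upper bound, add $\Gamma(1-\xi_1+\xi_2)$ to the original functions, with $\Gamma$ large, and include the function $\frac12+\xi_1-\xi_2$. For the lower bound, note that
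$$(x,0,1)+(x',1,0)=(x,0,0)+(x',1,1).$$
So a function that is positive on the new $P$ and cuts $(x,0,1)$ cuts no point of the original pair. □

**Proposition 5.** *Fix $k\ge2$. By adding a number of coordinates depending only on $k$, one can turn $(P,Q)$ into a pair $(P^*,Q^*)$ for which the following are equivalent:*

- (i) $\iota(P,Q)\le k$.
- (ii) $\iota(P^*,Q^*)\le k$.
- (iii) *$P^*$ and $Q^*$ are separable by $k$ hyperplanes.*

*The construction preserves completeness.*

*Proof.* Call a point of the grid $\{0,\dots,2C-1\}^k$ *high* if all its coordinates are at least $C$. We claim that if $C$ is large, then any $k$ affine functions that separate the high points from the others take all $2^k$ sign vectors at the corners.

Suppose this fails for infinitely many $C$. Rescale the grids to $[-1,1]^k$, normalize the coefficient vectors to length one, and pass to a convergent subsequence. Each point of the facet $\{x\in[0,1]^k:x_j=0\}$ is a limit of high points and also of other grid points, so some limit function vanishes there. It follows that one limit function vanishes on the whole facet and is a nonzero multiple of $x_j$. This holds for each $j$, so the corners eventually have distinct sign vectors, a contradiction. Fix a suitable $C$.

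Let $\xi$ consist of $k$ blocks of $R$ bits, and call it high if each block has at least $C$ ones. Suppose $k$ affine functions separate the high vectors from the others, and color each $\xi$ by its sign vector. The product Ramsey theorem [5], applied successively to each vector of subset sizes, gives the following for sufficiently large $R=R(k,C)$. There are $2C-1$ positions in each block such that, among vectors supported on these positions, the color depends only on the numbers of ones in the blocks.

Averaging gives affine functions of these numbers with the same signs. Only one corner of the grid is high. By the claim, $2^k-1$ sign vectors therefore occur at vectors $\xi$ that are not high.

Now add the coordinates $\xi$ and one further bit $\zeta$. For $j=1,\dots,k$ put
$$\Lambda_j=\sum_l\xi_{jl}-\Big(C-\frac12\Big)\zeta+\frac1{4kR}\sum_{i,l}\xi_{il}.$$
Each of these forms is nonzero whenever $(\zeta,\xi)\ne0$. Put the original pair at $(\zeta,\xi)=0$. Put any other vertex in $P^*$ if all the $\Lambda_j$ are positive, and in $Q^*$ otherwise.

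Adding a large multiple of $\Lambda_j$ to the $j$th function shows that (i) implies (ii). Clearly (ii) implies (iii). Assume (iii), set $\zeta=1$, and fix the original coordinates. The points of $P^*$ are then the high vectors, so $2^k-1$ sign vectors occur on $Q^*$. All of $P^*$ must have the remaining sign vector, and (i) follows after changing signs. □

## 4. Separability with a Complete Truth Table

The following is our main result.

**Proposition 6.** *Assume ETH. There is a constant $c>0$ such that, for every fixed $k\ge2$, neither $k$-separability in the cube nor its convex version can be solved*

- (i) *on complete pairs in time $O(2^{ckd^2/\log d})$, or*
- (ii) *on arbitrary pairs in time $O(2^{ckd^2})$.*

We begin with (i). Given a formula with $n$ clauses of three literals each, we construct a tube instance.

There will be two *sides*, $\sigma=1,2$. If $k<4$, put $K=1$ and let the index $a=1$ belong to both sides. Otherwise put $K=2\lfloor k/4\rfloor$ and divide the indices $a=1,\dots,K$ equally between the sides. In either case $2K\le k$, and each side has $\kappa\ge k/7$ indices. Let $\chi_\sigma\in B^K$ be their indicator vector. Put
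$$m=\Big\lceil\sqrt{(n\log n)/\kappa}\,\Big\rceil,\qquad b=\lceil n/(\kappa m)\rceil .$$
The *addresses* $1,\dots,m$ belong to side 1, and $m+1,\dots,2m$ to side 2. A *slot* is a pair $(a,i)$ of an index and an address on the same side. Repeating clauses if necessary, divide the formula into $\kappa m$ groups of $b$ clauses. Assign the groups bijectively to the slots of side 1, and again to the slots of side 2.

A *record* is an integer $H2^{3b+2}+x$ of $\lambda=O(b\log n)$ bits, where $0\le x<2^{3b}$. Its *header* $H\ge1$ lists the $3b$ literals of $b$ clauses in fields of fixed length. The bits of $x$ assign a value to each of these $3b$ occurrences of variables. The record is *good* if these values satisfy all its clauses. Two records *clash* if an occurrence of some variable in one has a different value from an occurrence of that variable in the other.

Every variable occurs on both sides. Hence the formula is satisfiable if and only if each slot can be given a good record, with the header of its group, so that no records on opposite sides clash.

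A *word of side* $\sigma$ is a good record multiplied by $200\cdot2^{(\sigma-1)\lambda}$. Put
$$M=200\cdot2^{2\lambda},\qquad W_\sigma=200\cdot2^{(\sigma-1)\lambda+3b}.$$
For a slot $(a,i)$ on side $\sigma$ whose group has header $H$, let $c_{ai}=4HW_\sigma$. A word of side $\sigma$ has header $H$ if and only if it lies within $W_\sigma$ of $c_{ai}$. Also $4W_\sigma\le c_{ai}\le M-4W_\sigma$. If $(a,i)$ is not a slot, put $c_{ai}=0$. Write $c_i=(c_{1i},\dots,c_{Ki})$.

The unit vectors of $B^p$ are named $\alpha_i^+,\alpha_i^-$ for $1\le i\le2m$, together with $\omega_1,\omega_2$, and $\omega_{aa'}$ for $1\le a,a'\le K$. Let $G$ consist of $0$ and all the vectors $\omega$. Give each $g\in G$ a *radius* $r(g)\in Z^K$, as follows. Put $r(0)=0$ and $r(\omega_\sigma)=W_\sigma\chi_\sigma$. The vector $r(\omega_{aa'})$ is zero in positions $a,a'$ and equals $10M$ elsewhere.

Below, $\mathbf 1$ is the all-ones vector, and all choices of signs, including $\varepsilon,\varepsilon'=\pm1$, are taken. The set $P'$ consists of:

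- (P1) $(0,0)$, and $(g,\ \pm(r(g)+99\cdot\mathbf 1))$ for $g\in G$.
- (P2) $(\alpha_i^++\alpha_i^-,\ \pm99\cdot\mathbf 1)$ for each address $i$.
- (P3) $(\alpha_i^\varepsilon+\omega_\sigma,\ \varepsilon c_i\pm99\cdot\mathbf 1)$ for each address $i$, where $\sigma$ is its side.

The set $Q'$, which is disjoint from $P'$, consists of:

- (Q1) $(g,\ \pm(r_a(g)+100)e_a)$ for $g\in G$ and each index $a$.
- (Q2) $(\alpha_i^\varepsilon+\omega_{aa},\ \varepsilon v\chi_\sigma)$, where $(a,i)$ is a slot on side $\sigma$, and $v\in[0,M)$ is a multiple of 100 that is not a word of side $\sigma$.
- (Q3) $(\alpha_i^\varepsilon+\alpha_j^{\varepsilon'}+\omega_{aa'},\ \varepsilon v\chi_1+\varepsilon'v'\chi_2)$, where $(a,i)$ and $(a',j)$ are slots on sides 1 and 2, and $v,v'$ are words of these sides whose records clash.

**Proposition 7.** *If the formula is satisfiable, then some tube fits.*

*Proof.* Let $w_{ai}$ be the word that a satisfying assignment gives to the slot $(a,i)$. Put $w_{ai}=0$ if $(a,i)$ is not a slot. Let $f_a^\tau$ have constant term $99.5$, coefficient $r_a(g)$ at each nonzero $g\in G$, and coefficient $\tau\varepsilon w_{ai}$ at $\alpha_i^\varepsilon$.

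The conditions for (P1), (P2), and (Q1) are immediate. Those for (P3) follow from $|w_{ai}-c_{ai}|\le r_a(\omega_\sigma)$. At a point (Q2) we have $F_a^\tau=99.5+\tau\varepsilon(w_{ai}-v)$ and $|w_{ai}-v|\ge100$, so the point is cut.

At a point (Q3) we have $(v,v')\ne(w_{ai},w_{a'j})$. If $K>1$, the calculation for (Q2) applies to $a$ or to $a'$. If $K=1$, then
$$F_1^\tau=99.5+\tau\big(\varepsilon(w_{1i}-v)+\varepsilon'(w_{1j}-v')\big).$$
The first difference is a multiple of 200 of absolute value below $200\cdot2^\lambda$. The second is a multiple of $200\cdot2^\lambda$. So the expression in parentheses is a nonzero multiple of 200, and the point is cut. □

**Proposition 8.** *If some tube nearly fits, then the formula is satisfiable.*

*Proof.* By (P1), $f_a^\tau(g)>r_a(g)+98$ for $g\in G$. Consequently, at the point $(g,\tau(r_a(g)+100)e_a)$ of (Q1), only $F_a^\tau$ can be less than 1. Thus
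$$98<f_a^\tau(g)-r_a(g)<101. \tag{3}$$
Combining (3) with (P3), we obtain for every $a$ and every address $i$ on side $\sigma$
$$f_a^\tau(\alpha_i^\varepsilon)>\tau\varepsilon c_{ai}-r_a(\omega_\sigma)+95. \tag{4}$$
In particular, every function of the tube exceeds $-3M$ at $(\alpha_i^\varepsilon,\varepsilon v\chi_\sigma)$ when $0\le v<M$. Because of the radius $10M$, only the functions with index $a$ can be less than 1 at a point (Q2). Likewise, only those with index $a$ or $a'$ can be less than 1 at a point (Q3).

Fix a slot $(a,i)$ on side $\sigma$. By (P2) and (3), $f_a^\tau(\alpha_i^+)+f_a^\tau(\alpha_i^-)>196$ for both $\tau$. Hence there is a sign $\varepsilon$ such that $\alpha=\alpha_i^\varepsilon$ satisfies
$$f_a^+(\alpha)+f_a^-(\alpha)>196. \tag{5}$$
The interval $[-f_a^-(\alpha)+48,\ f_a^+(\alpha)-48]$ has length more than 100. By (4), it meets the interval $[\varepsilon c_{ai}-W_\sigma,\ \varepsilon c_{ai}+W_\sigma]$, whose endpoints are multiples of 100. So the intersection contains a multiple of 100, which we write as $\varepsilon v$. Note that $v$ and $v\pm100$ lie in $[0,M)$.

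Put $X=(\alpha,\varepsilon v\chi_\sigma)$. Both $F_a^+(X)$ and $F_a^-(X)$ are at least 48. By (3), adding $(\omega_{aa},0)$ changes them by less than 3. The resulting point therefore cannot be of type (Q2). So $v$ is a word of side $\sigma$, and it has the correct header.

The numbers $v\pm100$ are not words, since words are divisible by 200. Hence $X+(\omega_{aa},100\tau\chi_\sigma)$ is of type (Q2) for both $\tau$. There $F_a^{-\tau}>1$, so $F_a^\tau<1$. It follows that $F_a^\tau(X)<104$ for both signs, and (5) gives
$$F_a^+(X)>92,\qquad F_a^-(X)>92. \tag{6}$$

We have now chosen a word for every slot. Suppose the records chosen for $(a,i)$ on side 1 and $(a',j)$ on side 2 clash. Let $X$ and $X'$ be the corresponding points. Then $X+X'+(\omega_{aa'},0)$ is of type (Q3). The value there of a function $F$ of the tube is
$$F(X)+F(X')+F(\omega_{aa'},0)-2F(0,0).$$
Let $F$ have index $a$ or $a'$. Each of the first two terms exceeds 92. This follows from (6) when the index and the address form one of the two slots, and otherwise from (4), where both $c$ and $r$ are then zero. The value thus exceeds $92+92+98-202>1$, a contradiction. So no records on opposite sides clash. □

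*Proof of Proposition 6.* We first give a small flat presentation. The points (P1)–(P3) and (Q1) will be called *explicit*. There are $O(m+K^3)$ of them, and each has at most two ones in $u$.

Take a circuit whose inputs are $u$, one selector bit for each explicit point, four numbers $v_1^+,v_1^-,v_2^+,v_2^-$ of $2\lambda+1$ bits each, and $O(b)$ auxiliary bits. Define $t$ as the sum of the $t$-vectors of the selected explicit points, plus
$$100(v_1^+-v_1^-)\chi_1+100(v_2^+-v_2^-)\chi_2 .$$
This is linear in the input bits. The circuit accepts in two cases:

1. Exactly one selector is on, $u$ agrees with the selected point, and the four numbers are zero.
2. No selector is on, and $u$ and the four numbers describe a point (Q2) or (Q3). Here $v/100$, and $v'/100$ if present, are stored according to side and sign, and the unused numbers are zero.

Checking the selectors and the form of $u$ takes $O(m+K^3)$ gates. Checking whether a number is a word takes $O(\lambda)$ gates, because a record contains its own clauses. A clash is verified with $O(\lambda)$ gates by letting the auxiliary bits mark the two occurrences. By (1), we obtain a flat presentation with $L=O(m+\lambda+K^3)$ and $\ell=2\lambda+12$.

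Apply Proposition 1, then Proposition 4 exactly $k-2K$ times, and then Proposition 5. The result is a complete pair. By Propositions 7 and 8, it has $\iota\le k$ if the formula is satisfiable, and it is not separable by any $k$ hyperplanes otherwise.

For an absolute constant $C\ge1$ and all $n$ sufficiently large in terms of $k$, the dimension satisfies
$$d\le C\sqrt{(n\log n)/k},\qquad\text{and hence}\qquad kd^2/\log d\le2C^2n .$$
The truth table is written in time $2^{o(n)}$. An algorithm as in (i), with $c\le\delta/(2C^2)$, would therefore contradict ETH.

For (ii) the presentation need not be flat, so the records need not contain their clauses. Replace every header by the single bit 1. In (Q2) and (Q3), let "good" and "clash" refer to the groups assigned to the slots in question. The proofs of Propositions 7 and 8 are unchanged, and now $\lambda=3b+3$.

Take $m=b=\lceil\sqrt{n/\kappa}\,\rceil$. Let $Y$ consist of the settings of $u$, the selectors, and the four numbers described in cases 1 and 2. The same constructions give $d=O(\sqrt{n/k})$ for large $n$, which proves (ii) after decreasing $c$. □

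We do not know whether the factor $\log d$ in (i) can be removed. There are only $2^{O(kd^2)}$ complete pairs with $\iota\le k$, but $2^{\Omega(n\log n)}$ satisfiable formulas. Thus no one-to-one reduction from 3-satisfiability to the convex version can avoid it.

A *threshold gate* outputs 1 when a real affine function of its inputs is positive, and 0 otherwise. A gate may read the variables and any earlier gates.

**Proposition 9.** *Assume ETH. For some $c>0$, no algorithm decides in time $O(N^{c\log N/\log\log N})$ whether a complete truth table of length $N$ is computed by a threshold circuit with two gates.*

*Proof.* Given a complete pair $(P,Q)$, add three bits $\xi$. Let $\psi(x,\xi)=1$ if and only if $x\in P$ and $\xi_1+\xi_2+\xi_3=1$.

Suppose $\iota(P,Q)\le2$. Adding large opposite multiples of $\xi_1+\xi_2+\xi_3-1$ to the two functions expresses $\psi$ as a conjunction $h_1>0$, $h_2>0$. Let the first gate $\gamma$ test $h_2>0$, and let the second test $h_1+\Gamma(\gamma-1)>0$ with $\Gamma$ large. This circuit computes $\psi$.

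Conversely, suppose $\psi$ is computed by the test $h(x,\xi)+w\gamma(x,\xi)>0$, where $\gamma$ is a threshold gate. Complementing $\gamma$ if necessary, assume $w\ge0$. Then $h\le0$ wherever $\psi=0$. Two of the coefficients of $\xi$ in $h$, say the first two, are both nonnegative or both nonpositive. So $h(x,e_1)$ lies between $h(x,0)$ and $h(x,e_1+e_2)$, and is at most zero.

Thus $x\in P$ if and only if $\gamma(x,e_1)=1$ and $h(x,e_1)+w>0$. This gives $\iota(P,Q)\le2$, and Proposition 6 applies. □

## 5. Separability with a Succinct Input

Finally, let $P$ be the set of satisfying assignments of a given CNF formula, and let $Q$ be its complement. The convex version then asks whether the negated formula defines a union of $k$ halfspaces, which is the problem of [6].

**Proposition 10.** *For every fixed $k\ge2$, both versions of $k$-separability are $\Sigma_2^p$-complete for complete pairs given by a CNF formula.*

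*Proof.* By Cramer's rule, every halfspace in the cube has integer coefficients of polynomial length. One can guess these and quantify universally over pairs of vertices. So both versions are in $\Sigma_2^p$.

For hardness, let $\theta(x,x')$ be a Boolean circuit, with $x$ written in $\{\pm1\}^n$. It is $\Sigma_2^p$-complete to decide whether there is a *witness*, meaning an $x$ for which $\theta(x,x')$ is false for every $x'$. We construct a tube instance with $K=1$ and omit the index $a$.

The unit vectors of $B^p$ are $\alpha_i,\pi_i^+,\pi_i^-$ for $1\le i\le n$, together with $\omega,\omega',o^+,o^-$. Put $D=8n+3$. Give the five vectors $g=0,\omega,\omega',o^+,o^-$ the respective radii
$$(r^+(g),r^-(g))=(0,0),\quad(3,3),\quad(8n,8n),\quad(D,0),\quad(0,D).$$
For all $g$, $i$, and $\tau$, the set $P'$ contains
$$(0,0),\qquad(g,\ \tau(r^\tau(g)+2)),\qquad(\alpha_i+\pi_i^\tau+\omega,\ 0),\qquad(\pi_i^\tau+o^\tau,\ 0).$$
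The set $Q'$ contains the points $(g,\tau(r^\tau(g)+3))$ and $(\alpha_i,0)$. For every $x$ that is not a witness, it also contains
$$X(x)=\Big(\omega'+\sum_i\pi_i^{x_i},\ 0\Big).$$

Suppose $x$ is a witness. Give $f^\tau$ constant term $2.5$ and coefficient $r^\tau(g)$ at each nonzero $g$. At $\alpha_i$, give it coefficient $-3$ if $x_i=\tau$, and $D$ otherwise. At $\pi_i^\tau$, give it coefficient $0$ if $x_i=\tau$, and $-D$ otherwise. Its coefficient at $\pi_i^{-\tau}$ is zero.

Both functions $F^\tau$ are positive on $P'$, and the points $(g,\tau(r^\tau(g)+3))$ and $(\alpha_i,0)$ are cut. If $\tilde x_i=\tau\ne x_i$, then $F^\tau(X(\tilde x))\le2.5+8n-D<0$. So the tube fits.

Conversely, suppose a tube nearly fits. As in (3), we have $1<f^\tau(g)-r^\tau(g)<4$. For each $i$, the point $(\alpha_i,0)$ supplies a sign $\tau=x_i$ with $f^\tau(\alpha_i)<1$. The point $(\alpha_i+\pi_i^\tau+\omega,0)$ shows that the coefficient of $f^\tau$ at $\pi_i^\tau$ exceeds $-8$. The point $(\pi_i^\tau+o^\tau,0)$ shows that the coefficient of $f^{-\tau}$ at $\pi_i^\tau$ exceeds $-5$. Both functions therefore exceed $8n+1-8n=1$ at $X(x)$. Hence $x$ is a witness.

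As in Section 4, a circuit of polynomial size gives a flat presentation. It uses a selector for each point other than the $X(x)$, and verifies $X(x)\in Q'$ from auxiliary inputs $x'$. Here $\ell=O(\log n)$. By Proposition 1, the resulting complete pair has $\iota\le2$ if and only if a witness exists.

It remains to write $P$ as a CNF formula in polynomial time. The equations defining $S$ involve at most four coordinates each. One clause says that if $\mu=1$, then a selector of a point of $P'$ is on. At a calibration point, $t(y)$ is determined by which selector, if any, is on, and $z$ has only $O(\log n)$ bits. So polynomially many clauses exclude the points with $\mu=0$, $s=1$, and $Et(y)+\operatorname{val}(z)\ne0$.

For fixed $k$, the constructions of Propositions 4 and 5 add a constant number of coordinates. For each setting of these, the new set $P$ is the old one, the empty set, or the whole cube. They therefore preserve polynomial CNF size, and give the result for both versions and every $k\ge2$. □
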